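# The value of feedback in photostimulation of low-rank networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Holographic optogenetics lets an experimenter choose, trial by trial, which $\gamma$ of $d$ neurons to excite. Recent work guides this choice by the Cramér–Rao bound for a low-rank connectivity matrix, a criterion on which feedback gains only a constant factor. Here, we ask how many trials are needed before an unbiased estimator can reach the order of that bound. For incoherent, well-conditioned matrices of fixed rank and strength $\theta$, the best passive design needs on the order of $d^2/(\gamma\theta^2)$ trials. The best active design needs on the order of
$$\frac{d^2}{\gamma^2\theta^2}+\frac{d^{3/2}\sqrt{\log d}}{\gamma\theta^2}.$$
The same numbers govern recovery of the subspace of evoked responses by any estimator, biased or not. More generally, we prove matching upper and lower bounds for every stimulus size, signal strength and number of feedback rounds. The optimal procedure reuses one stored batch of responses in place of the transpose of the network, and its estimate is exactly unbiased.

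## 1 Introduction

A photostimulation trial applies an input $u$ to a population of $d$ neurons and records a noisy version of $\Theta u$, where $\Theta$ is the causal connectivity matrix. Wagenmaker et al. [1] model $\Theta$ as having low rank $r$. They derive their stimulation procedure from the criterion
$$(d-r)\operatorname{tr}\big((V^\top\Sigma V)^{-1}\big)+r\operatorname{tr}(\Sigma^{-1}),\qquad \Sigma=\sum_{n=1}^N u_nu_n^\top, \tag{1.1}$$
where $V$ holds the right singular vectors of $\Theta$. This is the Cramér–Rao bound on the mean squared error of unbiased estimators [2]. They report savings of up to a factor of two over passive stimulation.

On this criterion, only a constant factor is available. If a trial excites at most $\gamma$ neurons, the second term of (1.1) is at least $rd^2/(\gamma N)$. A fixed Hadamard design brings the whole expression within a constant of that value.

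However, (1.1) does not say when it can be attained. An unbiased estimator cannot simply discard the noise outside an estimated subspace, because it would discard signal too. It must first learn where the responses lie. How many trials does this take, and does feedback change the answer?

Here, we answer both questions up to constant factors, for the input constraints used in [1]. Feedback divides the number of trials by $\min\{\gamma,\sqrt{d/\log d}\}$. At the budget where an active experiment first reaches the Cramér–Rao order, the variance of every passive unbiased estimator is larger by the square of this factor. We also determine how much of the gain survives with only $L$ batches of trials.

## 2 Related Work

**Design of Photostimulation Experiments.** Our observation model and input set come from [1], whose error bound concerns a given set of inputs. Later work develops Bayesian stimulus selection [3] and benchmarks the geometric assumptions of active designs [4]. We know of no earlier tight comparison of active and passive designs for the two problems studied here.

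**Unbiased Estimation under Structural Constraints.** Tang and Nehorai [2] derived the low-rank Cramér–Rao bound. For sparse vectors, Jung et al. [5] showed that the analogous bound is unattainable for weak signals. They constructed unbiased estimators of zero from products of coordinates, and the minors we use are the matrix analogue. Debiased low-rank estimators such as that of [6] are approximately unbiased when the signal is strong. Our estimator combines the skeleton decomposition [7] with determinant weights, which were used to remove inversion bias in [8].

**Adaptive Sensing and Matrix-Vector Queries.** Adaptivity gains at most a logarithmic factor in worst-case sparse estimation [9]. Our procedure is a relative of the noisy power method [10], but the transpose is unavailable; see [11] for that obstacle in the noiseless setting. Under an isotropic design, singular vectors become informative at the spectral threshold of [12]. Our initialization uses the lower threshold for the short side of a tall matrix, as in [13].

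Lower bounds that track the growth of query alignment appear in work on symmetric PCA [14], general linear measurements [15], and bandits with scalar responses [16, 17]. We follow this plan, but must track two unknown singular vectors and control second moments. To do so we compare spins with their conditional means, a device from Stein's method [18].

## 3 Preliminaries

**Observation Model.** On trial $n=1,\dots,N$ we observe
$$z_n=\Theta u_n+\eta_n,\qquad u_n\in\mathcal U:=\{u\in[0,1]^d:\|u\|_1\le\gamma\},$$
where $1\le\gamma\le d$ and the $\eta_n\sim\mathcal N(0,I_d)$ are independent.

An *$L$-batch procedure* divides the trials into at most $L$ batches whose sizes it fixes in advance. Its inputs may depend on private randomness and on the responses in earlier batches. Thus $L=1$ covers all passive designs, including random ones, and $L=\infty$ allows feedback after every trial.

**Performance Measures.** Fix $r\ge1$, $\mu\ge2$ and $\kappa\ge1$. Let $\mathcal C$ consist of the $d\times d$ matrices with skinny SVD $\Theta=\theta UDV^\top$ satisfying
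$$I_r\preceq D\preceq\kappa I_r,\qquad \max_j|V^\top e_j|^2\le\mu r/d.$$
An estimator is *unbiased* if $\mathbb E_\Theta\widehat\Theta=\Theta$ for every matrix of rank at most $r$, whether or not it belongs to $\mathcal C$. Optimizing over $L$-batch procedures, define
$$\mathcal R_L=\inf_{\widehat\Theta\text{ unbiased}}\ \sup_{\Theta\in\mathcal C}\mathbb E\|\widehat\Theta-\Theta\|_F^2,\qquad \mathcal A_L=\sup_{\widehat U}\ \inf_{\Theta\in\mathcal C}\mathbb E\,s_r(U^\top\widehat U)^2 .$$
Here $s_r$ is the $r$th singular value and $\widehat U$ has $r$ orthonormal columns. So $\mathcal A_L$ measures the squared cosine of the largest angle between the true and estimated response subspaces.

**Notation.** Set
$$\sigma^2=\frac d{\gamma N},\qquad t=\frac{\gamma N\theta^2}{d^{3/2}}.$$
Least squares has error of order $\sigma^2d^2$, while the Cramér–Rao order is $\sigma^2d$. The number $t$ is a rescaled trial count.

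Constants $c,C>0$ depend only on $r,\mu,\kappa$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{L^p}$ for the norm of a random variable. The letter $G$, with or without subscripts, denotes a standard Gaussian matrix.

**Standard Tools.** Besides the Hoeffding and Bernstein inequalities, we use two facts.

- If $G$ is $p\times q$, then with probability at least $1-2e^{-x^2/2}$, all unit vectors $y$ satisfy $\big||Gy|-\sqrt p\big|\le\sqrt q+x$ [19].
- A continuous vector martingale started at zero satisfies $\mathbb E\sup|\mathcal M|^p\le C_p\mathbb E\langle\mathcal M\rangle^{p/2}$, with $C_p$ independent of dimension. Here $\langle\mathcal M\rangle$ is the sum of the coordinate quadratic variations. This is the Burkholder–Davis–Gundy (BDG) inequality [20].

## 4 Active Learning with Limited Feedback

### 4.1 Optimal Error with $L$ Batches

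Both performance measures are governed by the function
$$\Psi_L(t)=\min\Big\{\sqrt d,\ \ \gamma t,\ \ t\Big(1+\frac{t^2}L\Big)^{L-1}\Big\}.$$
For $L=\infty$, the last entry is $te^{t^2}$.

**Theorem 1.** *Let $d\ge C$ and $N\ge Cd$. For all $\theta>0$, $1\le\gamma\le d$ and $1\le L\le\infty$,*
$$\frac{c\,\sigma^2d^2}{1+\Psi_L(Ct)^2}\ \le\ \mathcal R_L\ \le\ \frac{C\,\sigma^2d^2}{1+\Psi_L(ct)^2}.$$

**Theorem 2.** *Under the same assumptions,*
$$\mathcal A_L\le \frac{C\,\Psi_L(Ct)}{\sqrt d}+\frac Cd,\qquad\text{and, if } t\ge C,\qquad \mathcal A_L\ge\frac{c\,\Psi_L(ct)}{\sqrt d}.$$

For bounded $t$, no unbiased estimator improves on least squares by more than a constant factor. As $t$ grows, the best passive experiment improves on it by a factor of order $t^2$. One round of feedback raises this to $t^6$, two rounds to $t^{10}$, and unlimited feedback to an exponential in $t^2$. The improvement is capped at $\gamma^2t^2$ by the size of the stimulus, and at $d$ by the Cramér–Rao bound.

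### 4.2 An Optimal Stimulation Procedure

Suppose we have a least-squares estimate $Y_0$ of $\Theta$. Suppose also that we have three independent noisy measurements $X_1,X_2,X_3$ of $\Theta Q$, for some $Q\in\mathbb R^{d\times r}$. Let $P$ be an orthonormal basis for the columns of $X_1$, and set
$$\widehat\Theta=Y_0-\frac{\det(P^\top X_3)}{\det(P^\top X_2)}\Big(Y_0-X_3(P^\top X_3)^{-1}P^\top Y_0\Big). \tag{4.1}$$
We omit the correction if the denominator is poorly conditioned.

Each entry of the correction has conditional mean proportional to a determinant of order $r+1$, which vanishes when $\Theta$ has rank at most $r$. The estimate is therefore unbiased however $Q$ was chosen. When $Q$ excites the network strongly, the ratio of determinants is close to one and most of the noise in $Y_0$ cancels. Algorithm 1 finds such a $Q$; its parameters are specified in Appendix B.

> **Algorithm 1: Active stimulation with a stored transpose**
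>
> 1. In the first batch, collect $Y_0$ and set it aside. Record the responses $Y$ to disjoint random signed groups of neurons, the columns of a matrix $W$. Also record responses to a matrix $Q$ of order $t^2$ random patterns.
> 2. Before each later batch, reduce the latest responses to a $d\times r$ matrix $Z$ with well-conditioned mean. Then measure the response to $Q\propto W\operatorname{sign}(Y^\top Z+\text{Gaussian dither})$.
> 3. Using the last $Q$, reduced to $r$ columns if necessary, return $\widehat U=P$ and the estimate (4.1).

The intuition for $\Psi_L$ is as follows. Suppose the signal in $Z$ has energy $\lambda\sqrt d$; random patterns give $\lambda\asymp t$. Multiplying by $Y^\top$ produces a stimulus about $t\lambda$ times as effective as a random one. Playing it for a $1/L$ share of the trials therefore multiplies $\lambda$ by about $t^2/L$. No feasible stimulus is more than order $\gamma$ times as effective as a random one, which gives the cap $\gamma t$.

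The matrix $Y$ is paid for once and reused in every round. Collecting it afresh would reduce the multiplier to $t^2/L^2$.

## 5 Consequences for Photostimulation Experiments

**Corollary 3.** *Let $d\ge C$ and $N\ge Cd$. Put $\ell=\min\{L,\lceil\log d\rceil\}$ and*
$$N_L=\frac{d^2}{\gamma^2\theta^2}+\frac{\sqrt\ell\;d^{\,3/2+1/(4\ell-2)}}{\gamma\theta^2}.$$
*If $N\ge CN_L$, then $\mathcal R_L\le C\sigma^2d$ and $\mathcal A_L\ge c$. Conversely, for fixed $K$ and large $d$, either of the conditions $\mathcal R_L\le K\sigma^2d$ and $\mathcal A_L\ge1/K$ forces $N\ge c_KN_L$.*

| Design | Order of $N_L\theta^2$ |
|---|---|
| Passive | $d^2/\gamma$ |
| One round of feedback | $d^2/\gamma^2+d^{5/3}/\gamma$ |
| Two rounds of feedback | $d^2/\gamma^2+d^{8/5}/\gamma$ |
| Unlimited feedback | $d^2/\gamma^2+d^{3/2}\sqrt{\log d}/\gamma$ |

With single-neuron stimulation, feedback gains only a constant. Its value grows linearly with the stimulus size until $\gamma\asymp\sqrt{d/\log d}$. One round of feedback obtains the full gain when $\gamma\le d^{1/3}$, and $\lceil\log d\rceil$ batches always do.

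## 6 Discussion

We have shown that feedback can reduce by a polynomial factor the number of trials needed to reach the Cramér–Rao order and to locate the response subspace. The results have three limitations.

First, when $t\ll\sqrt d$, even the Cramér–Rao error exceeds $\|\Theta\|_F^2$. In that range a single experiment can locate the response subspace, but its unbiased connectivity estimate is useful mainly for pooling. Averaging over sessions reduces the error even if each session has a different low-rank matrix.

Second, we assume exact low rank, incoherence and white Gaussian noise. The tuning of Algorithm 1 uses $\theta$, although its unbiasedness does not.

Third, we have not optimized the constants or their dependence on the rank, and we have run no experiments. The theorems give scaling laws rather than numerical predictions for current recordings.

## A Proof of Theorems 1 and 2: Limits on Every Procedure

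We first check that the Cramér–Rao order remains a lower bound under feedback. Let $\widehat\Theta$ be unbiased with finite error at $\Theta\in\mathcal C$, and put $\Delta=Ue_ie_j^\top$. Then $\Theta+\epsilon\Delta$ has rank at most $r$. Its likelihood ratio against $\Theta$ has $L^2$ derivative $\sum_nu_{nj}\langle Ue_i,\eta_n\rangle$ at $\epsilon=0$.

Unbiasedness and Cauchy–Schwarz give $\operatorname{Var}\langle\widehat\Theta,\Delta\rangle\ge1/\mathbb E\sum_nu_{nj}^2$. Summing over $i,j$ and using $|u_n|^2\le\gamma$, we obtain
$$\mathcal R_L\ge r\sigma^2d. \tag{A.1}$$
Together with $\mathcal A_L\le1$, this settles the case $\Psi_L(Ct)=\sqrt d$. We assume from now on that $\Psi_L(Ct)<\sqrt d$, so in particular $Ct<\sqrt d$.

**The prior.** Take $\Theta$ block diagonal with $r$ blocks of size $d'=\lfloor d/r\rfloor$, padded with zeros. All blocks but one equal $\theta\mathbf 1\mathbf 1^\top/d'$. The remaining block is $\theta ab^\top/d'$, for independent uniform sign vectors $a,b$. Every such matrix belongs to $\mathcal C$.

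Responses outside the unknown block can be simulated, so we consider that block alone and write $d$ for $d'$. This changes $d,t,\sigma^2$ by constant factors. With $v_n=\theta u_n/d$ and $\tau=t/\sqrt d\le1$, the model becomes
$$z_n=a\langle b,v_n\rangle+\eta_n,\qquad |v_n|^2\le\frac\tau N,\qquad\langle b,v_n\rangle^2\le\min\{\gamma,d\}\frac\tau N. \tag{A.2}$$

**Continuous time.** Realize trial $n$ as the increment on $(n-1,n]$ of
$$\mathrm dz=a\langle b,v\rangle\,\mathrm dx+\mathrm dB,$$
where $B$ is a Brownian motion and $v=v_n$ on that interval. Let $\mathcal D_x$ consist of the private randomness and the path of $z$ up to time $x$. Define
$$\Sigma=\int vv^\top\mathrm dx,\qquad S=b^\top\Sigma b,\qquad\xi=\int\mathrm dB\,v^\top,\qquad M=\int\mathrm dz\,v^\top=a(\Sigma b)^\top+\xi .$$
All integrals run over $[0,x]$, and we usually suppress $x$. The quantity to be controlled is
$$w_x=\|1+S_x/\tau\|_{L^2}.$$

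The likelihood of $(a,b)$ against pure noise is $\exp(a^\top Mb-Sd/2)$. Given $b$ and $\mathcal D_x$, the entries of $a$ are therefore independent, with mean vector $\hat a_b=\tanh(Mb)$. The marginal likelihood of $b$ is
$$\mathcal L_b=e^{-Sd/2}\prod_i\cosh\big((Mb)_i\big).$$
Write $b^j$ for $b$ with its $j$th sign reversed.

**Lemma A.1.** *There is a random variable $\Xi\ge1$ such that, for all $x$, we have $\|\Xi(S_x+\tau)\|_{L^2}\le C\tau w_x$ and*
$$|\hat a_b|^2\le C\,\Xi\,d(S+\tau),\qquad\sum_j|\hat a_b-\hat a_{b^j}|^2\le C\,\Xi\,\tau d.$$

*Proof.* Take
$$\Xi=1+\sup_x\frac{\|\xi_x\|_F^2}{\tau d}+\sup_x\frac{|\xi_xb|^2}{d(S_x+\tau)}.$$
Suppose $f$ is predictable with $\int|f|^2\le y$, and let $\zeta=\int\mathrm dB\,f^\top$. Then $\|\zeta\|_F^2-d\int|f|^2$ is a martingale with quadratic variation at most $4y\sup\|\zeta\|_F^2$. Two applications of BDG bound the sixth moment of its supremum by $Cd^3y^6$. Hence
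$$\mathbb E\Big(\frac{\sup\|\zeta\|_F^2}{yd}-2\Big)_+^2\le Cd^{-3}.$$

Apply this to $f=v$ with $y=\tau$. Apply it also to $f=\langle b,v\rangle$, stopped when $S$ reaches $y=2^i\tau$, for $0\le i\le\lceil\log_2d\rceil$. Since $S\le\tau d$, these scales cover all times, and $\|(\Xi-7)_+\|_{L^2}\le C/d$. Using $S\le\tau d$ again gives the moment claim.

The bound on $|\hat a_b|^2$ follows from $Mb=aS+\xi b$ and $\tanh^2S\le S$.

For the last bound, write
$$Mb^j=Mb-h_ja-2b_j\xi e_j,\qquad h_j=2b_j(\Sigma b)_j,\qquad\sum_jh_j^2\le4\tau S.$$
Since $\tanh$ is 1-Lipschitz, the terms $2b_j\xi e_j$ contribute at most $C\|\xi\|_F^2$. If $S\le16$, the terms $h_ja$ contribute at most $C\tau d$.

If $S>16$, then $|h_j|\le S/2$. In a coordinate with $|(\xi b)_i|\le S/4$, the segment from $(Mb)_i$ to $(Mb)_i-h_ja_i$ stays at distance at least $S/4$ from zero. On it, $\tanh'\le4e^{-S/2}$. The number of other coordinates is at most $16|\xi b|^2/S^2\le32\,\Xi d/S$. So the terms $h_ja$ contribute at most
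$$C\tau S\big(e^{-S}d+\Xi d/S\big)\le C\,\Xi\,\tau d.\qquad\square$$

Let $\hat b_j=\mathbb E[b_j\mid b_{-j},\mathcal D_x]$ and $\Gamma_x=\sum_j\hat b_j^2$. The next two lemmas show that past excitation limits $\Gamma_x$, and that $\Gamma_x$ limits future excitation.

**Lemma A.2.** $\|\Gamma_x\|_{L^2}\le Ct^2w_x$.

*Proof.* Put $f_b=\hat a_b\langle b,v\rangle$. Itô's formula gives
$$\mathrm d\log\mathcal L_b=\langle f_b,\mathrm dz\rangle-\tfrac12|f_b|^2\,\mathrm dx.$$
In the filtration generated by $b$ and $\mathcal D_x$, the process $\widetilde B=z-\int f_b$ is a Brownian motion by Lévy's characterization. With $\delta_j=f_b-f_{b^j}$ and $\mathcal M_j=\int\langle\delta_j,\mathrm d\widetilde B\rangle$, we get
$$\log(\mathcal L_b/\mathcal L_{b^j})=\mathcal M_j+\tfrac12\langle\mathcal M_j\rangle.$$
Since $\hat b_j=b_j\tanh\big(\frac12\log(\mathcal L_b/\mathcal L_{b^j})\big)$, it follows that
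$$|\hat b_j|\le\tfrac12|\mathcal M_j|+\min\{1,\langle\mathcal M_j\rangle/4\}.$$
Thus $\Gamma\le|\mathcal M|^2+\langle\mathcal M\rangle$, and BDG gives $\|\Gamma\|_{L^2}\le C\|\langle\mathcal M\rangle\|_{L^2}$.

Finally,
$$\delta_j=(\hat a_b-\hat a_{b^j})\langle b,v\rangle+2b_j\langle e_j,v\rangle\,\hat a_{b^j}.$$
Lemma A.1 bounds every $|\hat a_{b^j}|^2$ by $C\Xi d(S+\tau)$. Summing over $j$ and integrating, we find $\langle\mathcal M\rangle_x\le C\,\Xi\,\tau d\,(S_x+\tau)$. Take $L^2$ norms and use $\tau^2d=t^2$. $\square$

**Lemma A.3.** *If $u$ is $\mathcal D_x$-measurable and $|u|\le1$, then $\|\langle b,u\rangle^2\|_{L^2}\le C(1+\|\Gamma_x\|_{L^2})$.*

*Proof.* Let $y=\langle b,u\rangle$. The variable $u_j(y-b_ju_j)^3$ depends only on $(b_{-j},\mathcal D_x)$, so it is orthogonal to $b_j-\hat b_j$. Therefore
$$\begin{aligned}\mathbb Ey^4&=\mathbb E\,\langle\hat b,u\rangle y^3+\sum_j\mathbb E\,u_j(b_j-\hat b_j)\big(y^3-(y-b_ju_j)^3\big)\\&\le\|\Gamma_x\|_{L^2}^{1/2}\,\|y\|_{L^4}^3+6(1+\|y\|_{L^4})^2.\end{aligned}$$
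Solving for $\|y\|_{L^4}$ proves the claim. $\square$

**The recursion.** Let batch $i$ contain a fraction $\epsilon_i$ of the trials, and let $w_{(i)}$ be the value of $w$ at its end. Since $\Gamma_0=0$, Lemma A.3 gives $w_{(1)}\le C$. For $i\ge2$, Minkowski's inequality and Lemmas A.2 and A.3 give
$$w_{(i)}\le w_{(i-1)}+C\epsilon_i\big(1+t^2w_{(i-1)}\big)\le w_{(i-1)}(1+C\epsilon_i)(1+C\epsilon_it^2).$$
Multiply these bounds and apply the AM–GM inequality. Also $w_N\le1+\gamma$ by (A.2). Hence
$$t\,w_N\le C\min\big\{\gamma t,\ t(1+Ct^2/L)^{L-1}\big\}\le C\,\Psi_L(Ct). \tag{A.3}$$
For $L=\infty$, use $N$ batches of one trial each.

**The response subspace.** The unit vector $a/\sqrt d$, padded with zeros, lies in the range of $U$. Conditional independence of its entries gives
$$\mathbb E\,s_r(U^\top\widehat U)^2\le\frac{\mathbb E|\widehat U^\top a|^2}d\le\frac{r+\mathbb E|\hat a_b|^2}d\le\frac rd+\frac{Ctw_N}{\sqrt d}.$$
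With (A.3), this is the upper bound in Theorem 2.

**Unbiased estimation.** Let $\pi_j$ be the posterior probability of $b^j$ given $(b_{-j},\mathcal D_N)$. Then
$$\mathbb E[ab_j\mid b_{-j},\mathcal D_N]=\hat b_j\hat a_b+\pi_jb_j(\hat a_b-\hat a_{b^j}).$$
By Jensen's inequality, Cauchy–Schwarz, and Lemmas A.1 and A.2,
$$\mathbb E\big\|\mathbb E[ab^\top\mid\mathcal D_N]\big\|_F^2\le2\,\mathbb E\big[\Gamma_N|\hat a_b|^2\big]+C\tau d\le C\tau d\,(1+t^2w_N^2).$$
An unbiased estimate of the block satisfies
$$\theta^2=\mathbb E\langle\widehat\Theta,\Theta\rangle=\frac\theta d\,\mathbb E\big\langle\widehat\Theta,\mathbb E[ab^\top\mid\mathcal D_N]\big\rangle.$$
Applying Cauchy–Schwarz and using $\theta^2=\sigma^2\tau d$, we conclude that
$$\mathbb E\|\widehat\Theta-\Theta\|_F^2+\theta^2=\mathbb E\|\widehat\Theta\|_F^2\ge\frac{c\,\sigma^2d^2}{1+t^2w_N^2}.$$
By (A.1), $\theta^2\le C\mathcal R_L$. Together with (A.3), this proves the lower bound in Theorem 1. $\square$

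## B Proof of Theorems 1 and 2: Analysis of Algorithm 1

We express $\Theta$ in units of $\sigma$. A trial then returns $\sigma\Theta u+\eta$, and $\theta^2=t\sqrt d$.

It suffices to construct a procedure using $C(N+d)$ trials. Running it with a constant fraction of $N$ respects the true budget and changes $t$ and $\sigma^2$ by constant factors. Until the last paragraph, assume $t_0\le t\le\sqrt d$ for a large constant $t_0$.

### B.1 Measurements

To *measure* a matrix $Q$ is to obtain $\Theta Q+G$ with fresh noise.

Suppose a column $q$ satisfies $\max\{\|q\|_\infty,\|q\|_1/\gamma\}\le\beta$. The positive and negative parts of $q/\beta$ lie in $\mathcal U$. Play each $\lceil2\beta^2/\sigma^2\rceil$ times, subtract the averages, rescale, and add independent noise to bring the variance up to one. This takes at most $2+4N\gamma\beta^2/d$ trials.

We call $\gamma\beta^2/d$ the *cost* of the column. We can afford $O(d)$ columns of total cost $O(1)$. All our bounds $\beta$ are deterministic, so the batch sizes are too. If $\|J\|\le1$, a measurement of $Q$ yields one of $QJ$ without further trials: multiply by $J$ and add noise.

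Let $g$ be the largest power of two not exceeding $\gamma$. Let $m$ be the largest power of two not exceeding $\min\{\max(\gamma,t),\sqrt d\}$. Put
$$n=\max(m,g),\qquad h=n/g,\qquad k=\lfloor(t/432)^2\rfloor.$$
A *sample* from a set $E\subseteq[d]$ is the vector $\pm\sqrt{|E|}\,e_j$, with a uniform sign and a uniform $j\in E$. All samples below are independent. The first batch measures three matrices, each at cost at most $4$ per measurement.

- **The identity.** Cover $[d]$ by $\lceil d/g\rceil$ sets of size $g$, and measure an orthonormal Hadamard basis on each. This yields $Y_0=\Theta+G_0$.
- **The initial patterns $Q_0$.** Partition $[d]$ into $g$ cells of size at most $2d/g$. Each of the $k$ columns of $Q_0$ is $k^{-1/2}$ times a sum of samples, one from every cell. We measure $Q_0$ four times.
- **The groups $W$.** Partition $[d]$ into $n$ cells of size at most $2d/n$, and divide the cells equally among $m$ columns. Each column is a sum of samples from its own cells. Mix the columns in sets of $\min(m,g)$ by an orthonormal Hadamard matrix. The mixed columns have $g$ nonzero entries, with squares at most $2d/(mg)$. Measuring and unmixing them yields $Y=\Theta W+G$.

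Put $F=W^\top VD$, so that $\Theta W=\theta UF^\top$. Put also $\widetilde F=Y^\top U/\theta$.

**Lemma B.1.** *With probability at least $1-Ce^{-ct^2}-Cm^{-4}$,*
$$s_r(\Theta Q_0)^2\ge\theta^2/2,\qquad\tfrac12I\preceq F^\top F\preceq CI,\qquad\sum_i|F^\top e_i|^6\le C/m^2,$$
$$\|\widetilde F-F\|\le3/\sqrt t,\qquad\|Y\|\le C\sqrt d.$$

*Proof.* We have $\mathbb EWW^\top=\mathbb EQ_0Q_0^\top=I$. By incoherence and Hoeffding's inequality, the independent vectors $\sqrt m\,V^\top We_i$ have bounded sub-Gaussian norms. The same holds for the vectors $\sqrt k\,V^\top Q_0e_i$.

Bernstein's inequality, applied to each entry of the two $r\times r$ Gram matrices, gives the first two claims. The third says that an average of $m$ independent variables with bounded moments is bounded. Markov's inequality for its eighth central moment gives failure probability $Cm^{-4}$.

The last two claims follow from $\|G^\top U\|\le3\sqrt m$, $\|G\|\le3\sqrt d$ and $tm\le\theta^2\le d$. $\square$

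### B.2 Amplification

Say that $Q$ has *level* $\lambda$ if $s_r(\Theta Q)^2\ge4\lambda\sqrt d$. On the event of Lemma B.1, $Q_0$ has level $\lambda_0=t/8$.

**Lemma B.2.** *Let $Q$ have at most $k$ columns and level $\lambda\ge\lambda_0$. One measurement of $Q$ determines a matrix $J$ with $r$ columns and $\|J\|\le1$ such that, with probability at least $1-Ce^{-ct^2}$, all squared singular values of $\Theta QJ$ lie in $[\lambda\sqrt d/4,\ 3\lambda\sqrt d]$.*

*Proof.* Write $X=\Theta Q$, $\rho^2=\lambda\sqrt d$ and $H=(X+G)^\top(X+G)-dI$. Split $G$ along the range of $U$ and its orthogonal complement. With probability at least $1-4e^{-k/2}$, we have $\|U^\top G\|\le3\sqrt k$, and $\big||U_\perp^\top Gy|^2-d\big|\le9\sqrt{dk}$ for all unit $y$.

Since $27\sqrt{dk}\le\rho^2/2$, this implies
$$\tfrac12X^\top X-\tfrac12\rho^2I\preceq H\preceq2X^\top X+\tfrac12\rho^2I. \tag{B.1}$$
Let $(\beta_i,y_i)$ be the top $r$ eigenpairs of $H$. Give $J$ the columns $\rho\,y_i/\sqrt{\max(\beta_i,\rho^2)}$, so that $J$ is always a contraction. Under (B.1), $\beta_r\ge\rho^2$ and hence $J^\top HJ=\rho^2I$. Multiplying (B.1) by $J^\top$ and $J$ proves the claim. $\square$

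**Lemma B.3.** *Condition on a history in which the event of Lemma B.1 holds and $Q$ is as in Lemma B.2. For any $\epsilon>0$, two measurements of $Q$ and the stored matrix $Y$ determine $Q^+\in\mathbb R^{d\times r}$ of cost at most $4r\epsilon$. With probability at least $1-Ce^{-ct^2}-Ce^{-cm}$, it has level*
$$\lambda^+=c_1\,\epsilon\,t\min\{t\lambda,m\}/h,$$
*where $c_1>0$ is a constant.*

*Proof.* Obtain $J$ from the first measurement, and condition on the conclusion of Lemma B.2. From the second measurement, obtain $Z=\Theta QJ+G'$. For a small constant $\delta$, set
$$\omega=\min\{t\lambda,\delta m\},\qquad\alpha=\frac{\sqrt{\omega/(t\lambda)}}{\max\{\|Y\|,\sqrt d\}}.$$
Form $T$ by adding to each column of $\alpha Y^\top Z$ an independent $\mathcal N(0,I-\alpha^2Y^\top Y)$ vector. Define
$$Q^+=\sqrt{\epsilon/h}\;W\operatorname{sign}(T).$$
For a sign vector $x$, both $\|Wx\|_\infty$ and $\|Wx\|_1/\gamma$ are at most $h\sqrt{2d/n}$. This gives the stated cost.

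Conditionally on $Y$, $Q$ and $J$, the entries of $T$ are independent Gaussians of variance one. This holds even though $Q$ depends on $Y$, which is what permits the reuse of $Y$. Their mean is
$$\widetilde FK,\qquad K=\alpha\theta\,U^\top\Theta QJ.$$
By Lemmas B.1 and B.2, the singular values of $K$ lie in $[c\sqrt\omega,2\sqrt\omega]$.

Let $\phi(x)=\mathbb E\operatorname{sign}(x+\mathcal N(0,1))$, applied entrywise. This function is 1-Lipschitz, and $|\phi(x)-\sqrt{2/\pi}\,x|\le|x|^3$. Decompose
$$F^\top\operatorname{sign}T=\sqrt{2/\pi}\,F^\top FK+F^\top\big[\phi(\widetilde FK)-\sqrt{2/\pi}\,FK\big]+F^\top\big[\operatorname{sign}T-\phi(\widetilde FK)\big].$$
The first term has least singular value at least $c_2\sqrt\omega$, with $c_2$ independent of $\delta$. The second has norm at most
$$C\|\widetilde F-F\|\|K\|+C\|K\|^3\Big(\sum_i|F^\top e_i|^6\Big)^{1/2}\le C\sqrt\omega\,(t^{-1/2}+\delta).$$
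This is at most $c_2\sqrt\omega/4$ for small $\delta$ and large $t_0$. By Hoeffding's inequality, the third term has norm at most $c_2\sqrt\omega/4$, except with probability $Ce^{-c\omega}$.

Hence $s_r(\Theta Q^+)^2\ge c(\epsilon/h)\theta^2\omega$. This is the claimed level, and $\omega\ge\min\{t^2/8,\delta m\}$ gives the claimed probability. $\square$

**Lemma B.4.** *For a small constant $c_0$, let*
$$\psi=\min\{\sqrt d,\ \gamma t,\ t(1+c_0t^2/L)^{L-1}\}.$$
*Using $L$ batches, $O(d)$ columns and cost $O(1)$, one can obtain $Q\in\mathbb R^{d\times r}$ and three fresh measurements of it, without using $Y_0$, such that*
$$\mathbb P\big(s_r(\Theta Q)^2<c\,\psi\sqrt d\big)\le C/\psi^2.$$

*Proof.* For $L=1$ we have $\psi=t$, and we take $Q=Q_0J$ from Lemma B.2.

For $L\ge2$, put $L'=\min\{L,\lfloor t^2\rfloor\}$ and $\Lambda=2t^2/L'\in[2,t^2]$. Then
$$\Lambda^{L'-1}\ge(1+c_0t^2/L)^{L-1}.$$
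Indeed, if $L'=L$ then $\Lambda\ge1+t^2/L$. Otherwise the left side is at least $2^{t^2-2}\ge e^{c_0t^2}$.

Start from $Q_0$ with nominal level $\lambda=\lambda_0$. While $\lambda<m/t$ and fewer than $L'-2$ steps have been taken, apply Lemma B.3 with $\epsilon=2/(c_1L')$. The condition $\lambda<m/t$ implies $m>t$, so $m\le g$ and $h=1$. Each such step therefore multiplies $\lambda$ by $\Lambda$.

Finish with one step using $\epsilon=1$. There are two cases.

- If $\lambda\ge m/t$, the final level is $c_1t\min(m,g)\ge ct\min(\gamma,\sqrt d)\ge c\psi$.
- Otherwise $h=1$, and the final level is $c_1t^2\Lambda^{L'-2}\lambda_0\ge ct\Lambda^{L'-1}\ge c\psi$.

The schedule is deterministic and has total cost $O(1)$. All measurements of a given $Q$ fit in one batch, so at most $L'$ batches are used.

There are at most $\min\{t^2,2+\log_2m\}$ steps. The total failure probability is thus at most $Ce^{-ct^2}+Cm^{-4}$. Since $\psi\le te^{c_0t^2}$ and $\psi\le4m^2$, this is at most $C/\psi^2$ when $c_0$ is small. $\square$

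### B.3 The Estimator

Fix $1\le\lambda\le\sqrt d$. Let $X_i=\Theta Q+G_i$, $i=1,2,3$, be the three fresh measurements. Let $P$ be an orthonormal basis for the columns of $X_1$, and put $A=P^\top X_2$. We *accept* if $A$ is invertible and
$$\|A^{-1}\|\le14/\lambda,\qquad\|X_2A^{-1}\|\le56\sqrt d/\lambda.$$
On acceptance we return (4.1). Otherwise we return $Y_0$.

**Lemma B.5.** *This estimator is unbiased. For $\Theta\in\mathcal C$, let $p=\mathbb P(s_r(\Theta Q)^2<\lambda\sqrt d)$. Then*
$$\mathbb E\|\widehat\Theta-\Theta\|_F^2\le Cd^2(\lambda^{-2}+p),$$
*and $s_r(U^\top P)^2\ge\lambda/(49\sqrt d)$ with probability at least $1-p-C/\lambda^2$.*

*Proof.* For $Z\in\mathbb R^{d\times r}$, define
$$\mathsf N(Z)=\det(P^\top Z)\,I-Z\operatorname{adj}(P^\top Z)P^\top.$$
On acceptance, $\widehat\Theta=Y_0-\mathsf N(X_3)Y_0/\det A$.

*Unbiasedness.* The map $\mathsf N$ is linear in each column of $Z$. Condition on $Q,X_1,X_2$. The columns of $X_3$ are then independent of each other and of $Y_0$, so $\mathsf N(X_3)Y_0$ has mean $\mathsf N(\Theta Q)\Theta$. The $(i,j)$ entry of this matrix is
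$$\det\big([P,e_i]^\top\,\Theta\,[Q,e_j]\big),$$
which is zero whenever $\operatorname{rank}\Theta\le r$. The estimator is integrable because $Q$ is bounded and, on acceptance, so is $1/\det A$.

*Error on acceptance.* Let $E=X_3-X_2$ and $\widetilde X=X_3A^{-1}=X_2A^{-1}+EA^{-1}$. Since $\mathsf N(\widetilde X)=\mathsf N(X_3)/\det A$, we have $\widehat\Theta=\Omega Y_0$ with $\Omega=I-\mathsf N(\widetilde X)$.

The variable $\zeta=1+\|P^\top E\|+\|E\|/\sqrt d$ has bounded moments, because $E$ is Gaussian and independent of $P$. On acceptance,
$$\|P^\top\widetilde X-I\|\le C\zeta/\lambda,\qquad\|\widetilde X\|\le C\zeta\sqrt d/\lambda.$$
It follows that $\|\Omega\|_F\le C\zeta^r\sqrt d/\lambda$. Averaging over $Y_0$ and using $\|\Theta\|_F^2\le Cd$, the error is
$$d\,\|\Omega\|_F^2+\|\Omega\Theta-\Theta\|_F^2\le C\zeta^{2r}d^2/\lambda^2.$$
On rejection the conditional error is $d^2$.

*Probability of acceptance.* Let $X=\Theta Q$ and $\rho^2=\lambda\sqrt d$, so that $\lambda\le\rho\le\sqrt d$. Except with probability $p+C/\lambda^2$,
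$$s_r(X)\ge\rho,\qquad\|U^\top G_1\|\le\rho/2,\qquad\|G_1\|,\|G_2\|\le3\sqrt d,\qquad\|P^\top G_2\|\le\lambda/14.$$
For unit $y$, the vector $X_1y$ then has a component of length at least $\rho/2$ in the range of $U$, and at most $3\sqrt d$ outside it. Hence $s_r(U^\top P)\ge\rho/(7\sqrt d)$, which is the subspace claim.

It follows that $s_r(P^\top X)\ge\lambda/7$. Therefore $\|A^{-1}\|\le14/\lambda$ and $\|P^\top XA^{-1}\|\le2$. Since $X=U(P^\top U)^{-1}P^\top X$,
$$\|X_2A^{-1}\|\le14\sqrt d/\rho+42\sqrt d/\lambda\le56\sqrt d/\lambda,$$
and we accept. $\square$

Apply Lemma B.5 to the output of Lemma B.4, with $\lambda=c\psi$. Since $\psi\ge t\ge t_0$ and $\psi\ge\Psi_L(\sqrt{c_0}\,t)$, this proves the remaining bounds of both theorems for $t_0\le t\le\sqrt d$.

**Other values of $t$.** If $t<t_0$, the estimate $Y_0$ suffices for Theorem 1.

If $t>\sqrt d$, put $q=\lceil t/\sqrt d\rceil$. A measurement $Z$ for $\Theta$ splits into $q$ independent measurements $Z/\sqrt q+G_i-\bar G$ for $\Theta/\sqrt q$. Here the $G_i$ are simulated and $\bar G$ is their average. Run the passive procedure, with parameter $t/q\in[\sqrt d/2,\sqrt d]$, on each copy.

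Given $Q_0$, the $q$ estimates are independent and unbiased. Each has mean squared error at most $Cd$, so $\sqrt q$ times their average estimates $\Theta$ with error at most $Cd$. Any one copy supplies $\widehat U$. $\square$

## C Proof of Corollary 3

Let $t_*$ solve $t(1+t^2/L)^{L-1}=\sqrt d$. We claim that $t_*\asymp\sqrt\ell\,d^{1/(4\ell-2)}$.

Suppose first that $L\le\lceil\log d\rceil$, and put $x=t_*/\sqrt L$. Then
$$x^{2L-1}\le\sqrt d\le\sqrt L\,(1+x^2)^{L-1/2}.$$
The left inequality gives the upper bound on $t_*$. The right inequality gives $1+x^2\ge(d/L)^{1/(2L-1)}$. For large $d$ this quantity is at least $e^{1/4}$, and $L^{1/(2L-1)}\le2$. Thus $x^2\ge c\,d^{1/(2L-1)}$.

For larger $L$, the factor $(1+t^2/L)^{L-1}$ increases with $L$ and is at most $e^{t^2}$. Hence $t_*\asymp\sqrt{\log d}$, proving the claim.

Now $\Psi_L(t)=\sqrt d$ exactly when $t\ge\max\{t_*,\sqrt d/\gamma\}$, which corresponds to a trial count of order $N_L$. Sufficiency follows from Theorems 1 and 2.

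For necessity, either condition in the corollary implies $\Psi_L(Ct)\ge c_K\sqrt d$ for large $d$. Since $\Psi_L(yt)\ge\min\{\sqrt d,\,y\Psi_L(t)\}$ for $y\ge1$, we get $\Psi_L(C_Kt)=\sqrt d$. Therefore $N\ge c_KN_L$. $\square$
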